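# Rate estimation in large sparse stochastic kinetic models: linear cost with jittered observation times, NP-hardness with regular ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the $K$ rate parameters of a stochastic kinetic model (SKM) when all species are measured, with Gaussian noise of known variance, at widely separated times. Suppose that the gaps between measurements are uniform on $[\Delta,\Delta+\eta]$, for any fixed $\Delta,\eta>0$. We prove that $O(\epsilon^{-2}\log K)$ pairs of measurements determine every rate to accuracy $\epsilon$, at a cost of $O(K)$ operations per pair. In the worst case, the same order of data is needed with continuous, noiseless observation. We assume that the network is sparse with bounded rate parameters, that reactions with superlinear propensities decrease a weighted molecule count, that the counts have joint exponential moments, and that the reactions are sufficiently excited. Reversibility, stationarity and weak interactions are not required. Under two further conditions, the reactions themselves can be recovered from a list of candidates.

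The jitter cannot be removed. For $\eta=0$ we construct networks that satisfy the same assumptions and whose rates are still determined by $O(\log K)$ pairs. Unless NP = RP, no polynomial-time algorithm estimates these rates or samples their posterior distribution. As examples, we apply the positive results to spatial predator-prey models and to networks of two-state genes.

## 1 Introduction

Reaction networks in systems biology may involve many species, and the measurements are usually noisy and far apart in time. Koblents and Míguez [1] called for inference algorithms whose stability and convergence can be guaranteed in such high-dimensional settings. They proposed a population Monte Carlo (PMC) scheme with clipped weights and proved that it converges as the number of samples grows. They applied it to a predator-prey model with three reactions, observed at regular times, using a particle filter to approximate the likelihood. How the cost grows with the size of the network was not analyzed.

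The same question arises for Markov chain Monte Carlo (MCMC) methods [2, 3]. Importance sampling and particle filtering generally require exponentially many samples when many coordinates are observed [4, 5]. Polynomial bounds are available under additional structure, such as a fixed observation dimension [6] or weak interactions [7]. Moment closure [8] and projected Koopman operators [9] avoid the likelihood, but introduce an approximation error. The methods in [10, 11] use a record of every reaction event. Sample sizes that are logarithmic in the system size are known for finely sampled linear diffusions [12], and for quantum systems with bounded local generators observed after short times [13, 14]. To our knowledge, no comparable result covers nonlinear, irreversible reaction networks measured with noise after long gaps.

In this paper we show that the answer depends on the timing of the measurements. If the gaps are slightly randomized, the rates solve a sparse linear system whose coefficients are estimated by clipped averages. Under the sparsity, growth, moment and excitation assumptions of Section 5.1, the conditioning of this system does not depend on the size of the network. The result is an estimator with linear cost and with error of optimal order (Theorem 1 and Proposition 1). It extends to unknown networks whose rates are bounded below and whose candidate reactions are sufficiently excited (Theorem 2). With equal gaps, as in [1], the same problem is NP-hard under randomized reductions (Theorem 3). Hence, unless NP = RP, no choice of proposals or weight transformations makes PMC run in polynomial time on this whole class of models.

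The main technical step is Lemma 1. It states that local expectations are analytic in time, uniformly in the size of the network, although the propensities are unbounded and nonlinear. Several other ingredients have known origins. Random sampling as a remedy for aliasing goes back to [15], and moment conditions based on the generator to [16, 17]. Analytic continuation in time is used for bounded local generators in [18], and Lemma 2 follows the interpolation method of [19]. Lemma 3 uses an argument of Catoni [20]. Aliasing of three-state chains was noticed in [21]. Cubitt, Eisert and Wolf [22] proved that the embedding problem for stochastic matrices is NP-hard, by encoding satisfiability in the branches of a logarithm. Our reduction uses that mechanism in sparse networks whose rates remain identifiable from few noisy samples.

Sections 2 and 3 introduce the notation and the problem. The estimator is described in Section 4 and analyzed in Section 5. Section 6 treats regular observation times. Sections 7 and 8 contain the examples, and Section 9 the conclusions. The lemmas are proved in the appendices.

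## 2 Notation

- Vectors and matrices are written in boldface. We use $\|\cdot\|_\infty$ and $\|\cdot\|_2$ for the usual vector norms and the induced matrix norms. We let $\mathbb N=\{0,1,\dots\}$.
- For a set $S$ of species, $|S|$ is its size, $\mathbf 1_S$ is its indicator vector and $|\mathbf x|_S=\sum_{i\in S}x_i$.
- The integral of $f$ with respect to $\nu$ is $(f,\nu)$. We write $E_\nu$ for expectation when the process starts with law $\nu$.
- A function $f(\mathbf x,\mathbf x')$ is *$p$-local* if it depends only on the coordinates of both arguments in a set $S$ with $|S|\le p$, and $|f|\le p(1+|\mathbf x|_S+|\mathbf x'|_S)^p$.
- The positive constants $c,C$ may change from line to line. Unless otherwise stated, they depend only on the parameters $B,\lambda,\Delta,\eta,\sigma$ introduced below, and never on the size of the network.

## 3 Problem Statement

An SKM with $d$ species and $K$ reactions is a Markov jump process $\mathbf x(t)\in\mathbb N^d$. Reaction $k$ adds a vector $\mathbf s_k\ne\mathbf 0$ to the state, at rate $\theta_kg_k(\mathbf x)$. The function $g_k\ge0$ vanishes when $\mathbf x+\mathbf s_k\notin\mathbb N^d$. It depends on a set $R_k$ of species, which includes all those with $s_{ki}<0$. Let $S_k$ be the union of $R_k$ and the support of $\mathbf s_k$. The semigroup of the process is $P_t$, and its generator is

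$$
L=\sum_{k=1}^K\theta_kA_k,\qquad A_k\psi(\mathbf x)=g_k(\mathbf x)\,[\psi(\mathbf x+\mathbf s_k)-\psi(\mathbf x)].
$$

The data are $N$ *pairs* of measurements,

$$
\mathbf y_n=\mathbf x_n+\mathbf u_n,\qquad \mathbf y_n'=\mathbf x_n'+\mathbf u_n',\qquad n=1,\dots,N,
$$

together with the gaps $\tau_n$ that separate them. Let $\mathcal F_n$ be the history up to the end of pair $n$. Given $\mathcal F_{n-1}$, the state $\mathbf x_n$ has some law $\nu_n$, which need not be known. The gap $\tau_n$ is independent of $\mathbf x_n$ and uniform on $[\Delta,T]$, where $T=\Delta+\eta$. The state $\mathbf x_n'$ is obtained by running the process from $\mathbf x_n$ for a time $\tau_n$. The noise vectors are $\mathcal N(\mathbf 0,\sigma^2\mathbf I)$, with known $\sigma\ge0$, and are independent of each other and of all these variables. We write

$$
\bar\nu=\frac1N\sum_{n=1}^N\nu_n .
$$

This setting includes independent repetitions of an experiment, for which $\bar\nu$ is the initial law. It also includes a single trajectory whose $2N$ measurements are grouped in consecutive pairs, for which $\bar\nu$ is random. Our goal is to estimate $\boldsymbol\theta=[\theta_1,\dots,\theta_K]^\top$. We take $\eta>0$ except in Section 6.

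## 4 Algorithm

### 4.1 Linear equations for the rates

Let $W_k$ be the union of the sets $S_l$ that intersect $S_k$, and define

$$
f_k(\mathbf x,\mathbf x')=g_k(\mathbf x)\,1\{\mathbf x'-\mathbf x=\mathbf s_k\text{ on }W_k\},\qquad f_{kl}=A_lf_k .
$$

Operators always act on the second argument. If $\mathbf s_l=\mathbf s_k$ on $W_k$, then $S_l$ intersects $S_k$, so $S_l\subseteq W_k$ and $\mathbf s_l=\mathbf s_k$. Since $f_k(\mathbf x,\mathbf x)=0$, it follows that

$$
f_{kl}(\mathbf x,\mathbf x)=g_k(\mathbf x)g_l(\mathbf x)\,1\{\mathbf s_k=\mathbf s_l\}. \tag{1}
$$

Let $\kappa$ be a smooth function with $\kappa(\Delta)=\kappa(T)=0$, to be chosen in Section 5.2. With $\tau$ uniform on $[\Delta,T]$ and independent of the process, put

$$
H_{kl}=E_{\bar\nu}[\kappa(\tau)f_{kl}(\mathbf x(0),\mathbf x(\tau))],\qquad
b_k=-E_{\bar\nu}[\kappa'(\tau)f_k(\mathbf x(0),\mathbf x(\tau))].
$$

By Dynkin's formula, which is justified in Appendix A,

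$$
\frac{d}{dt}E_{\bar\nu}f_k(\mathbf x(0),\mathbf x(t))=\sum_l\theta_l\,E_{\bar\nu}f_{kl}(\mathbf x(0),\mathbf x(t)).
$$

Multiplying by $\kappa(t)$ and integrating by parts yields the exact identity

$$
\mathbf H\boldsymbol\theta=\mathbf b. \tag{2}
$$

### 4.2 Removing the observation noise

Let $r$ be the probability mass function of an $\mathcal N(0,\sigma^2)$ variable rounded to the nearest integer. Appendix C shows that there is an exponentially decaying real sequence $\chi$ on $\mathbb Z$ with $\chi*r=\delta_0$.

Given a scalar measurement $y=x+u$, draw an integer $J$ with probabilities $|\chi(j)|/\|\chi\|_1$. Form the pseudo-count $\tilde x=\mathrm{round}(y)+J$ and the weight $\omega=\|\chi\|_1\operatorname{sign}\chi(J)$. For every $\psi$ of polynomial growth, extended by zero to negative arguments,

$$
E[\omega\,\psi(\tilde x)\mid x]=\sum_j(\chi*r)(j)\,\psi(x+j)=\psi(x). \tag{3}
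$$

We apply this procedure independently to every scalar measurement.

### 4.3 Clipped averages

Let $f$ be $p$-local with coordinate set $S$, let $h$ be bounded, and let $\ell>0$. We estimate $E_{\bar\nu}[h(\tau)f(\mathbf x(0),\mathbf x(\tau))]$ by

$$
\hat E[h,f]=\frac1N\sum_{n=1}^N\varphi(Z_n),\qquad
Z_n=h(\tau_n)f(\tilde{\mathbf x}_n,\tilde{\mathbf x}_n')\prod_{i\in S}\omega_{ni}\omega_{ni}',
$$

where $\varphi(z)=\max\{-\mathcal T,\min\{z,\mathcal T\}\}$ and $\mathcal T=\sqrt{N/\ell}$. Table 1 summarizes the method. The constant $B$ is the bound in assumption A1 below.

**Table 1.** Clipped linear estimator with failure probability $\delta$.

1. Compute the pseudo-counts and their weights. Set $\ell=\log(4B^4K/\delta)$.
2. For each $k$, compute $\hat b_k=\hat E[-\kappa',f_k]$.
3. If reaction $l$ changes a species in $W_k$, compute $\hat H_{kl}=\hat E[\kappa,f_{kl}]$. Otherwise $f_{kl}=0$, and we set $\hat H_{kl}=0$.
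4. Solve $\hat{\mathbf H}\hat{\boldsymbol\theta}=\hat{\mathbf b}$.

## 5 Convergence of the estimator

### 5.1 Basic assumptions

Fix an integer $B\ge1$ and a number $\lambda>0$. The first two assumptions concern the network.

**A1 (sparsity).** For every $k$, $|S_k|\le B$, $\|\mathbf s_k\|_1\le B$ and $0\le\theta_k\le B$. Each species belongs to at most $B$ of the sets $S_k$.

**A2 (growth).** For every $k$, $g_k(\mathbf x)\le B(1+|\mathbf x|_{R_k})^B$. There is a vector $\mathbf w\in[1,B]^d$ such that each reaction is either *dissipative*, meaning $\mathbf w^\top\mathbf s_k\le-1$, or *slow*, meaning $g_k(\mathbf x)\le B(1+|\mathbf x|_{R_k})$.

Reactions of order zero or one are slow, as are those with saturating kinetics. Binding and predation are typical dissipative reactions. If all counts are bounded, A2 holds after capping the arguments of the $g_k$, which does not alter the process.

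The other two assumptions concern a law $\nu$, and will be applied to $\nu=\bar\nu$.

**A3 (moments).** $E_\nu\exp(|\mathbf x(t)|_S/B)\le e^{B|S|}$ for every set $S$ of species and every $t\in[0,T]$.

**A4 (excitation).** The matrix $\boldsymbol\Gamma$ with entries $\Gamma_{kl}=(g_kg_l,\nu)\,1\{\mathbf s_k=\mathbf s_l\}$ satisfies $\boldsymbol\Gamma\succeq\lambda\mathbf I$.

When the vectors $\mathbf s_k$ are distinct, A4 says only that $(g_k^2,\nu)\ge\lambda$ for each $k$.

### 5.2 Error bounds

Identity (2) is useful only if $\mathbf H$ has a bounded inverse. By (1), the expectations that define $\mathbf H$ would give $\boldsymbol\Gamma$ at a gap of length zero. We therefore choose $\kappa$ so as to extrapolate from $[\Delta,T]$ to zero. A fixed extrapolation accuracy is enough, because (2) holds exactly for every $\kappa$. The first lemma provides the regularity that is needed.

**Lemma 1.** *Assume A1–A3, let $f$ be $p$-local, and put $F(t)=E_\nu f(\mathbf x(0),\mathbf x(t))$. There is a constant $C_0\ge1$, depending only on $B$ and $p$, such that $F$ is $C_0$-Lipschitz on $[0,T]$, smooth on $(0,T)$, and*

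$$
|F^{(j)}(t)|\le C_0\,j!\left(\frac{C_0}{\min\{t,1\}}\right)^j,\qquad 0<t<T,\quad j\ge0. \tag{4}
$$

**Proof:** See Appendix A.

A single extrapolation kernel works for all such functions.

**Lemma 2.** *Given $C_0,\Delta,\eta$ and $\gamma>0$, one can construct a smooth function $\kappa$, supported in $(\Delta,T)$, such that*

$$
|E[\kappa(\tau)F(\tau)]-F(0)|\le\gamma
$$

*for every $C_0$-Lipschitz function $F$ on $[0,T]$ that satisfies (4).*

**Proof:** See Appendix B.

Next, we control the sampling error.

**Lemma 3.** *Let $f$ be $p$-local and $h$ bounded. Outside an event of probability at most $2e^{-\ell}$, if $\bar\nu$ satisfies A3 then*

$$
\left|\hat E[h,f]-E_{\bar\nu}[h(\tau)f(\mathbf x(0),\mathbf x(\tau))]\right|\le C\sqrt{\ell/N}.
$$

*The constant depends only on $B,p,\sigma$ and $\sup|h|$.*

**Proof:** See Appendix C.

Together, the three lemmas give the main result.

**Theorem 1.** *Assume A1, A2 and $\eta>0$. There are a kernel $\kappa$ and a constant $C$, depending only on $B,\lambda,\Delta,\eta,\sigma$, with the following property. Let $0<\delta<1$ and $N\ge C\log(2K/\delta)$. Outside an event of probability at most $\delta$, if $\bar\nu$ satisfies A3 and A4 then $\hat{\mathbf H}$ is invertible and*

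$$
\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|_\infty\le C\sqrt{\frac{\log(2K/\delta)}{N}} .
$$

*In that case $\hat{\boldsymbol\theta}$ can be computed to accuracy $1/N$ in at most $CNK$ operations.*

Here an evaluation of $g_k$, $\kappa$ or $\kappa'$, or a draw of $J$, counts as one operation.

**Proof:** By A1, $|W_k|\le B^3$. The entries computed in step 3 number at most $B^4$ in each row and in each column. All other entries of $\mathbf H$, $\hat{\mathbf H}$ and $\boldsymbol\Gamma$ vanish. The functions $f_k$ and $f_{kl}$ are $p$-local for some $p$ that depends only on $B$.

Take $\kappa$ from Lemmas 1 and 2, with $\gamma=\lambda/(4B^5)$. By (1),

$$
|H_{kl}-\Gamma_{kl}|\le\gamma .
$$

The algorithm computes at most $2B^4K$ averages. By Lemma 3, outside an event of probability $\delta$, all of them have error at most $e_N=C\sqrt{\ell/N}$. The lower bound on $N$ ensures that $e_N\le\gamma$. Every absolute row sum and column sum of $\hat{\mathbf H}-\boldsymbol\Gamma$ is then at most $2\gamma B^4$, so

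$$
\|\hat{\mathbf H}-\boldsymbol\Gamma\|_\infty\le\frac{\lambda}{2B},\qquad
\|\hat{\mathbf H}-\boldsymbol\Gamma\|_2\le\frac{\lambda}{2B}. \tag{5}
$$

Reactions with the same vector $\mathbf s_k$ share a species. Hence $\boldsymbol\Gamma$ is block diagonal with blocks of size at most $B$, and A4 gives $\|\boldsymbol\Gamma^{-1}\|_\infty\le B/\lambda$. By (5) and a Neumann series, $\|\hat{\mathbf H}^{-1}\|_\infty\le2B/\lambda$. Using (2),

$$
\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|_\infty
=\left\|\hat{\mathbf H}^{-1}\big[\hat{\mathbf b}-\mathbf b-(\hat{\mathbf H}-\mathbf H)\boldsymbol\theta\big]\right\|_\infty
\le\frac{2B}{\lambda}(1+B^5)\,e_N .
$$

Steps 1–3 cost $O(NK)$ operations. By A3, A4 and (5), we have $\|\hat{\mathbf H}\|_2\le C$ and $\mathbf v^\top\hat{\mathbf H}\mathbf v\ge\lambda\|\mathbf v\|_2^2/2$ for all $\mathbf v$. For a small constant $c$, the iteration $\boldsymbol\vartheta\leftarrow\boldsymbol\vartheta+c(\hat{\mathbf b}-\hat{\mathbf H}\boldsymbol\vartheta)$ is therefore a contraction, with a ratio that does not depend on $K$. Started at zero, it reaches accuracy $1/N$ in $O(\log(KN))=O(N)$ steps, each of cost $O(K)$. ∎

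Observing every reaction event would not improve the order of this error.

**Proposition 1.** *Let $B\ge\max\{2,2\sqrt T\}$, $\lambda\le1$, $K\ge16$ and $N\ge(\log K)/(4T)$. There are a network, an initial state and a finite set of rate vectors, all satisfying A1–A4, with the following property. Every estimator based on $N$ complete noiseless paths of length $T$ has, for one of these rate vectors, an error of at least $\frac14\sqrt{(\log K)/(NT)}$ with probability at least $1/2$.*

**Proof:** Take the reactions $\emptyset\to X_k$, $k=1,\dots,K$, started from zero. Consider the $K$ rate vectors $\mathbf 1+\epsilon\mathbf 1_{\{k\}}$, where $\epsilon^2=(\log K)/(4NT)\le1$. The counts are independent Poisson variables with means at most $2T$, so A1–A4 hold. The Kullback–Leibler divergence between any two of the data laws is $NT\epsilon\log(1+\epsilon)\le(\log K)/4$. By Fano's inequality, every rule for identifying $k$ has average error probability at least $1/2$. An estimate with error below $\epsilon/2$ would identify $k$. ∎

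### 5.3 Unknown networks

Suppose that the reactions form an unknown subset of a list of $K_0$ candidates. Each candidate satisfies $|S_k|\le B$, $\|\mathbf s_k\|_1\le B$ and $g_k\le B(1+|\mathbf x|_{R_k})^B$. The list itself need not be sparse. We strengthen A4 as follows.

**A4′.** For every set $\mathcal J$ of at most $2B$ candidates, the matrix $\boldsymbol\Gamma^{\mathcal J}$, defined as in A4, satisfies $\boldsymbol\Gamma^{\mathcal J}\succeq\lambda\mathbf I$.

**Theorem 2.** *Assume that the true network satisfies A1 and A2, that its rates are at least $1/B$, and that $\eta>0$. Let $N\ge C\log(2K_0/\delta)$. There is an algorithm, with cost polynomial in $K_0$ and $N$ for fixed $B$, such that outside an event of probability at most $\delta$, if $\bar\nu$ satisfies A3 and A4′, it returns exactly the true set of reactions and estimates their rates as in Theorem 1.*

**Proof:** Give rate zero to the absent candidates. Fix a species $i$, and let $\mathcal K_i$ be the set of true reactions that change it, so that $|\mathcal K_i|\le B$. All sets below consist of candidates that change $i$.

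For each set $\mathcal J$ of size at most $2B$ and each $k\in\mathcal J$, define $f_k^{\mathcal J}$ as $f_k$, with $W_k$ replaced by $W=\bigcup_{l\in\mathcal J}S_l$. Define $b_k^{\mathcal J}$ accordingly. Integration by parts gives

$$
b_k^{\mathcal J}=E_{\bar\nu}[\kappa(\tau)\,Lf_k^{\mathcal J}(\mathbf x(0),\mathbf x(\tau))].
$$

The function $Lf_k^{\mathcal J}$ is $p$-local, with $p$ depending only on $B$. Since $i\in W$ and $s_{ki}\ne0$, Lemmas 1 and 2 show that $b_k^{\mathcal J}$ is within any prescribed $\gamma$ of

$$
\sum_{l\in\mathcal K_i}\theta_l\,(g_kg_l,\bar\nu)\,1\{\mathbf s_l=\mathbf s_k\text{ on }W\}.
$$

If $\mathcal J\supseteq\mathcal K_i$, this sum is the $k$-th entry of $\boldsymbol\Gamma^{\mathcal J}\boldsymbol\theta^{\mathcal J}$.

Estimate all the vectors $\mathbf b^{\mathcal J}$ and matrices $\boldsymbol\Gamma^{\mathcal J}$ by clipped averages, with $h=1$ for the latter. There are $O(K_0^{2B})$ entries. By Lemma 3 with $\ell=C\log(2K_0/\delta)$, all of them are accurate to $\gamma$, outside an event of probability $\delta/2$.

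Let $\mathrm{sel}(\mathcal J)$ be the set of indices at which $(\hat{\boldsymbol\Gamma}^{\mathcal J})^{-1}\hat{\mathbf b}^{\mathcal J}$ exceeds $1/(2B)$. If $\gamma$ is small enough in terms of $B$ and $\lambda$, then A4′ gives $\mathrm{sel}(\mathcal J)=\mathcal K_i$ whenever $\mathcal J\supseteq\mathcal K_i$.

Search for a set $\mathcal I$ of size at most $B$ such that $\mathrm{sel}(\mathcal J)=\mathcal I$ for every $\mathcal J\supseteq\mathcal I$ of size at most $2B$. The set $\mathcal K_i$ passes this test. No other set does, as the choice $\mathcal J=\mathcal I\cup\mathcal K_i$ shows. Repeating the search for each species recovers the network. Finally, apply Theorem 1 to the true network with failure probability $\delta/2$. ∎

## 6 Regular observation times

We now set $\eta=0$. For the statements about running time, $\Delta$ and $\sigma$ are fixed rational numbers, and algorithms read polynomially many digits of the data.

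### 6.1 A network built from a Boolean formula

A Boolean formula can be rewritten as a list of constraints, each stating that exactly one of at most three binary variables equals one. Negation is expressed by $x+\bar x=1$. The gate $z=x\wedge y$ is expressed by

$$
z+a+\bar x=1,\qquad z+b+\bar y=1,\qquad a+b+e=1,
$$

which determine $z,a,b,e$ uniquely from $x,y$. A one-variable constraint fixes the output. Copying variables along chains of negations ensures that each variable occurs in at most three constraints. The solutions $\mathbf z$ correspond bijectively to the satisfying assignments.

For each constraint $m$, introduce three species $X_{m,j}$, $j\in\mathbb Z_3$. For each variable $v$, each ordered pair $(m,m')$ of constraints containing $v$ (possibly equal), and each $j$, introduce a new enzyme $E$ and the mass-action reactions

$$
E+X_{m,j}\rightleftharpoons E+X_{m',j+1}.
$$

Every reaction has its own unknown rate. Let $\mu=2\pi/(3\sqrt3\,\Delta)$. For a binary vector $\mathbf z$, let $\boldsymbol\theta(\mathbf z)$ give the forward reactions of $v$ the rate $\mu(\frac34+z_v)$, and the backward ones the rate $\mu(\frac54-z_v)$.

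The experiments consist of two kinds of *tests*. In each, one molecule moves on a triangle of species.

- A *variable test* uses a triangle $X_{m,0},X_{m',1},X_{m'',2}$ whose constraints all contain $v$. It has three copies of each of the three enzymes of $v$ on this triangle.
- A *constraint test* uses the triangle $X_{m,0},X_{m,1},X_{m,2}$. It has one copy of every enzyme on this triangle.

Each test shares a vertex with a bounded number of others. The tests can thus be split into a bounded number of classes of disjoint triangles. For each class and each $j$, form an initial state with the enzymes of these tests, one molecule at level $j$ of each triangle, and nothing else. The $N$ experiments cycle through these known initial states, and we assume that they complete at least one cycle.

The network has bounded degree and no count exceeds three, so A1–A3 hold. For each reaction $k$, some initial state has $g_k=3$ and $g_l=0$ for all other $l$ with $\mathbf s_l=\mathbf s_k$. Hence A4 holds too. The constants $B$ and $\lambda$ do not depend on the formula.

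Let $\zeta=e^{2\pi i/3}$. A triangle with forward rate $a$ and backward rate $b$ has a real circulant transition matrix. This matrix is determined by its eigenvalue on $[1,\zeta,\zeta^2]^\top$, which is

$$
\exp\left\{\Delta\left[-\tfrac32(a+b)+i\tfrac{\sqrt3}{2}(a-b)\right]\right\}. \tag{6}
$$

Under $\boldsymbol\theta(\mathbf z)$, each copy of the enzymes of $v$ contributes a factor $\varrho\,\zeta^{z_v}$ to (6), where $\varrho=\exp(-2\pi/\sqrt3-i\pi/6)$. If $\mathbf z$ is a solution, the eigenvalue is therefore $\varrho^3$ in a variable test, and $\varrho^n\zeta$ in the test of a constraint with $n$ variables. We call the corresponding matrices the *targets*. They can be written down without knowing a solution.

### 6.2 Computational hardness

Conversely, rates that nearly reproduce the targets must encode a solution.

**Lemma 4.** *For every $\epsilon>0$ there is an $\epsilon'>0$, independent of the formula, with the following property. If $\boldsymbol\vartheta\in[0,\infty)^K$ gives every test a transition matrix within $\epsilon'$ of its target, entry by entry, then $\|\boldsymbol\vartheta-\boldsymbol\theta(\mathbf z)\|_\infty\le\epsilon$ for some solution $\mathbf z$.*

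**Proof:** See Appendix D.

**Theorem 3.** *Let $\eta=0$. Consider the networks and experiments above, for formulas with exactly one solution $\mathbf z$, with true rates $\boldsymbol\theta=\boldsymbol\theta(\mathbf z)$. They satisfy A1–A4 with fixed constants, and the following statements hold.*

*(a) For every $\epsilon>0$, some estimator has error at most $\epsilon$, with probability at least $0.9$, from $C_\epsilon\log K$ pairs.*

*(b) Unless NP = RP, no randomized algorithm that uses polynomially many pairs and polynomial time has error at most $\mu/3$, with probability at least $2/3$, on all these networks.*

*(c) Give the rates independent copies of a fixed Gamma prior, and let $N=K^2$. Unless NP = RP, no polynomial-time algorithm samples the posterior, rounded to multiples of $\mu/10$, to within total variation distance $1/4$.*

With any $\eta>0$, Theorem 1 applies to these same networks and initial states.

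**Proof:** (a) Estimate each transition probability by averaging the final measurements of the destination species over the relevant experiments. There are $O(K)$ such averages, each of at least $cN$ independent sub-Gaussian terms. Under any rate vector, each has error above $\epsilon'/2$ with probability at most $2e^{-cN}$, where $c$ now depends on $\epsilon$. Choose any $\boldsymbol\vartheta$ that reproduces all the averages to within $\epsilon'/2$, and apply Lemma 4.

(b) Given a formula, build its network and simulate data from the targets, with negligible error in total variation. Run the algorithm, round its output to a binary vector, and accept if this vector satisfies the constraints. Unsatisfiable formulas are always rejected. Uniquely satisfiable formulas are accepted with probability greater than $1/2$. By the theorem of Valiant and Vazirani [23], a polynomial-time procedure with these two properties implies NP = RP.

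(c) Take $\epsilon=\mu/10$ in Lemma 4. Let $\mathcal B$ be the set of rate vectors for which some entry differs from its target by more than $\epsilon'$. Let $\mathcal E$ be the event that all the averages in (a) are within $\epsilon'/2$ of their targets. Then

$$
\mathbb P_{\boldsymbol\theta}(\mathcal E^c)\le CKe^{-cN},\qquad
\mathbb P_{\boldsymbol\vartheta}(\mathcal E)\le2e^{-cN}\quad\text{for }\boldsymbol\vartheta\in\mathcal B .
$$

Let $\mathcal U$ be the cube centered at $\boldsymbol\theta$ with half-side $1/(300KN\Delta)$. Since $g_k\le3$ along all paths, a coupling shows that the data law of every point of $\mathcal U$ is within total variation distance $0.01$ of $\mathbb P_{\boldsymbol\theta}$. For large $K$, the prior $\Pi$ satisfies $\Pi(\mathcal U)\ge(CKN)^{-K}$.

The prior mixture of the data laws over $\mathcal U$ is bounded by $1/\Pi(\mathcal U)$ times the marginal law of the data. Therefore

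$$
E_{\boldsymbol\theta}\,\Pi(\mathcal B\mid\text{data})
\le\mathbb P_{\boldsymbol\theta}(\mathcal E^c)+0.01+\frac1{\Pi(\mathcal U)}\int_{\mathcal B}\mathbb P_{\boldsymbol\vartheta}(\mathcal E)\,\Pi(d\boldsymbol\vartheta).
$$

For $N=K^2$ and large $K$, this is at most $0.02$. By Lemma 4, the output of the sampler is then within $\mu/3$ of $\boldsymbol\theta$ with probability at least $0.73$, and the reduction in (b) applies. ∎

## 7 Example 1: a spatial predator-prey model

Place the model of [1] at each vertex $u$ of a graph of maximum degree $D$:

$$
X_u\to2X_u,\qquad X_u+Y_u\to2Y_u,\qquad Y_u\to\emptyset .
$$

Add the migrations $X_u\to X_{u'}$ and $Y_u\to Y_{u'}$ along the edges. Every reaction has mass-action kinetics and its own rate, bounded by $B_0$. The experiments are independent, with all initial counts between $1$ and $B_0$. The later counts are unbounded.

Assumption A1 is immediate. In A2, give weight $2$ to prey and weight $1$ to predators. Predation is then dissipative, and the other reactions are slow. The vectors $\mathbf s_k$ are distinct and $g_k\ge1$ initially, so A4 holds with $\lambda=1$.

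To verify A3, let $n_u$ be the total number of animals at $u$, and let $\mathbf G$ be the adjacency matrix. For a set $S$ of vertices, put

$$
\mathbf v(t)=B^{-1}\exp\{2B_0(\mathbf I+\mathbf G)t\}\,\mathbf 1_S .
$$

If $B\ge e^{2B_0(1+D)T}$, then $0\le v_u(t)\le1$ and $\sum_uv_u(t)\le|S|$ on $[0,T]$. Predation leaves $\mathbf n$ unchanged and death decreases it. Since $e^v-1\le2v$ on $[0,1]$, births and migrations increase $\exp(\mathbf v^\top\mathbf n)$ at a relative rate of at most $2B_0\,\mathbf n^\top(\mathbf I+\mathbf G)\mathbf v$. Thus $\exp\{\mathbf v(t-s)^\top\mathbf n(s)\}$ is a supermartingale for $s\in[0,t]$, and

$$
E\exp(|\mathbf n(t)|_S/B)\le e^{2B_0|S|}.
$$

This gives A3 for large enough $B$. By Theorem 1, $O(\epsilon^{-2}\log K)$ experiments determine all the local rates to accuracy $\epsilon$, on any graph of bounded degree.

## 8 Example 2: a gene network observed along one trajectory

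Let $x_i\in\{0,1\}$ be the state of gene $i$, for $i=1,\dots,d$. The candidate reactions that switch it on have $g=1-x_i$ or $g=(1-x_i)x_j$, with $j\neq i$. Those that switch it off have $g=x_i$ or $g=x_ix_j$. Assume that the true network satisfies A1, contains the two unregulated reactions of every gene, and has rates at least $1/B$. We observe one trajectory, from an arbitrary initial state, with all gaps independent and uniform on $[\Delta,T]$.

The counts are bounded, so A2 and A3 hold. Each gene switches at a rate between $1/B$ and $B^2$, whatever the state. Construct the process by thinning independent Poisson clocks of rate $B^2$. Then each ring forces a switch with probability at least $B^{-3}$.

Fix a set $W$ of at most $4B$ genes and a pattern on $W$. Consider the interval of length $\Delta$ before a measurement. With probability at least $c$, each gene of $W$ that disagrees with the pattern has exactly one ring, which forces a switch, and the other genes of $W$ have none. Hence every $\nu_n$ gives every pattern on $W$ a probability of at least $c$. Candidates with the same vector $\mathbf s_k$ have linearly independent functions $g_k$, so A4′ holds for a constant $\lambda$.

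By Theorem 2, $O(\log d)$ noisy measurements of one trajectory identify the regulatory graph, and $O(\epsilon^{-2}\log d)$ determine all the rates to accuracy $\epsilon$. The process need not be reversible or close to equilibrium.

## 9 Conclusion

We have studied whether the rates of a large SKM can be computed efficiently from noisy, widely spaced measurements. Under A1–A4, any fixed amount of jitter in the gaps permits linear cost and the worst-case error rate of complete observation. With equal gaps, estimation and posterior sampling are NP-hard in the worst case, even when the data determine the rates.

The positive results have several limitations. They give point estimates with error bounds, rather than the posterior distribution, and they require every species to be measured. For a single trajectory, we have verified A3 only when the counts are bounded. The constants are independent of the size of the network but very large, so we make no claim of practical efficiency for the kernel of Lemma 2. Some exponential dependence on $\Delta$ is unavoidable, since a symmetric two-state molecule with rate $a$ reveals that rate only through $e^{-2a\tau}$. Sharper constants and partially observed networks remain open.

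## Appendix A: Proof of Lemma 1

In this appendix, the constants depend only on $B$ and $p$, except for $C'$ below.

**Preliminaries.** Let $V(\mathbf x)=(1+\mathbf w^\top\mathbf x)^m$, with $m\ge1$. Dissipative reactions decrease $V$, and slow reactions have linearly bounded rates. Hence $LV\le C'V$, where $C'$ may depend on the network. The process does not explode, and $P_tV\le e^{C't}V$.

Consequently $P_t$ preserves polynomial growth. Dynkin's formula holds for functions of time and state that, together with their time derivatives, have polynomial growth, because the sum of their absolute jumps is integrable.

The function $Lf$ is $p'$-local, with $p'$ depending only on $B$ and $p$. By A3, we may integrate Dynkin's formula over $\nu$, which gives

$$
F(t)-F(0)=\int_0^tE_\nu Lf(\mathbf x(0),\mathbf x(u))\,du .
$$

The integrand is bounded by a constant, so $F$ is Lipschitz.

For a set $U$ of species, at most $B|U|$ reactions change a species of $U$. Call such a reaction *internal* if $R_k\subseteq U$, and let $\partial U$ be the set of the others. The internal reactions define a process on $\mathbb N^U$, with semigroup $P_t^U$. An internal reaction consumes no species outside $U$. If it is dissipative, it thus satisfies

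$$
\sum_{i\in U}w_is_{ki}\le-1. \tag{7}
$$

In particular, the preceding remarks apply to $P^U_t$ as well.

**Expansion over growing sets.** Let $\psi$ depend on the coordinates in $U$ and have polynomial growth. Dynkin's formula, applied to $(u,\mathbf x)\mapsto P^U_{t-u}\psi(\mathbf x)$, gives

$$
P_t\psi=P_t^U\psi+\sum_{k\in\partial U}\int_0^tP_{t-u}\,\theta_kA_k\,P_u^U\psi\,du .
$$

The function $A_kP_u^U\psi$ depends on the coordinates in $U\cup R_k$, which is strictly larger than $U$. Iteration therefore ends after finitely many steps, and yields

$$
P_t\psi=\sum_{n\ge0}\sum_{k_1,\dots,k_n}t^n\int_{\Sigma_n}
P^{U_n}_{tu_n}\,\theta_{k_n}A_{k_n}\cdots\theta_{k_1}A_{k_1}\,P^{U_0}_{tu_0}\psi\,d\mathbf u. \tag{8}
$$

Here $U_0=U$, $k_j\in\partial U_{j-1}$ and $U_j=U_{j-1}\cup R_{k_j}$. The simplex $\Sigma_n=\{u_j\ge0,\ \sum_{j=0}^nu_j=1\}$ has measure $1/n!$. The reactions in each chain are distinct. If $|U_0|\le p$, then $|U_j|\le p+Bj$, and the number of chains of length $n$ is at most

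$$
\prod_{j=0}^{n-1}B(p+Bj)\le[B(p+B)]^n\,n!. \tag{9}
$$

**Weighted norms.** Put $\alpha=1/(4B^2)$ and $\beta=e^{\alpha/2}$. Call $\mathbf v\in\mathbb R^d$ *allowed* if

$$
\alpha w_i\le v_i\le\alpha w_i+\frac{\alpha}{2B}\quad\text{for all }i.
$$

For allowed $\mathbf v$, we have $v_i\le1/(2B)$, so $\sum_{i\in U}v_is_{ki}\le1/2$ for every reaction. By (7), this sum is at most $-\alpha/2$ for an internal dissipative reaction. Define

$$
\|\psi\|_{U,\mathbf v}=\sup_{\mathbf x}|\psi(\mathbf x)|\exp\Big(-\sum_{i\in U}v_ix_i\Big).
$$

**Internal evolution at complex times.** Let $a(\mathbf x)$ be the total internal rate. Summing over the paths $\mathbf x=\mathbf x_0,\dots,\mathbf x_m$, with internal reactions $l_1,\dots,l_m$, gives

$$
P_z^U\psi(\mathbf x)=\sum_{m\ge0}\sum_{l_1,\dots,l_m}\psi(\mathbf x_m)\prod_{j=1}^m\theta_{l_j}g_{l_j}(\mathbf x_{j-1})\;
z^m\!\int_{\Sigma_m}e^{-z\sum_ju_ja(\mathbf x_j)}d\mathbf u \tag{10}
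$$

for real $z\ge0$. We use (10) as a definition for complex $z$ with $|z|\le\beta t$, where $t=\operatorname{Re}z$. The sum of the absolute values of its terms is at most

$$
E^U_{\mathbf x}\big[\beta^{m(t)}|\psi(\mathbf x(t))|\big],
$$

where $m(t)$ is the number of jumps of the internal process up to time $t$.

Suppose that $\mathbf v$ and $\mathbf v+B^3|z|\mathbf 1$ are allowed. For $0\le u\le t$, consider

$$
M(u)=\beta^{m(u)}\exp\Big\{\sum_{i\in U}v_ix_i(u)+B^3(t-u)\big(|U|+|\mathbf x(u)|_U\big)\Big\}.
$$

A dissipative reaction multiplies $M$ by at most $\beta e^{-\alpha/2}=1$, however large its rate. A slow reaction multiplies it by at most $\beta e^{1/2}<2$. The total rate of the slow internal reactions is at most $B^3(|U|+|\mathbf x|_U)$, which is the rate at which $M$ decays between jumps. Thus $M$ is a nonnegative local supermartingale, and $EM(t)\le M(0)$. We obtain

$$
\|P_z^U\psi\|_{U,\,\mathbf v+B^3|z|\mathbf 1}\le e^{B^3|z||U|}\,\|\psi\|_{U,\mathbf v}. \tag{11}
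$$

**Boundary reactions.** Put $\rho=\alpha/(4B^2)$. For allowed $\mathbf v$ and $k\in\partial U$, A2 gives

$$
\|\theta_kA_k\psi\|_{U\cup R_k,\;\mathbf v+\rho\mathbf 1_{R_k}}\le c_1\|\psi\|_{U,\mathbf v},
\qquad c_1=3B^2\sup_{x\ge0}(1+x)^Be^{-\rho x}. \tag{12}
$$

Both (11) and (12) remain valid when all terms are replaced by their absolute values.

**Summation.** Let $t_0\le\alpha/(4B^4)$, and define the sector

$$
\mathcal D=\{z:0<|z|<t_0,\ |z|<\beta\operatorname{Re}z\}.
$$

Replace $t$ by $z\in\mathcal D$ in (8), and apply (11) and (12) from right to left, starting with $\mathbf v=\alpha\mathbf w$. The time steps add at most $B^3t_0\le\alpha/(4B)$ to each coordinate of $\mathbf v$. Because the reactions of a chain are distinct, each coordinate also receives at most $B$ increments $\rho$, whose sum is at most $\alpha/(4B)$. All the weight vectors are therefore allowed, whatever the length of the chain. At the state $\mathbf x$, the integrand in (8) is bounded by

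$$
c_1^n\,e^{|U_n|}\,\|\psi\|_{U_0,\alpha\mathbf w}\,\exp\{|\mathbf x|_{U_n}/(2B)\}.
$$

Now let $U_0$ be the coordinate set of $f$, and take $\psi=f(\mathbf x(0),\cdot)$. Then $\|\psi\|_{U_0,\alpha\mathbf w}\le C(1+|\mathbf x(0)|_{U_0})^p$. For $0\le t'\le t'+t\le T$, the Markov property gives $F(t'+t)=E_\nu[P_t\psi(\mathbf x(t'))]$. By the Cauchy–Schwarz inequality and A3,

$$
E_\nu\Big[(1+|\mathbf x(0)|_{U_0})^p\,e^{|\mathbf x(t')|_{U_n}/(2B)}\Big]\le Ce^{B|U_n|}.
$$

The factor $n!$ in (9) cancels against the measure of the simplex. The series for $F(t'+z)$ is thus absolutely bounded by $C\sum_n(c_2|z|)^n$, where $c_2=B(p+B)c_1e^{B(1+B)}$. Decrease $t_0$, if necessary, so that $c_2t_0\le1/2$.

After inserting (10) and summing over the states, this is a countable sum of entire functions of $z$. It converges pointwise on $\mathcal D$, with uniformly bounded partial sums. By Vitali's theorem, $F(t'+\cdot)$ has an analytic extension to $\mathcal D$ that is bounded by a constant.

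Finally, for $0<t<T$, take $s=\min\{t,t_0/2\}$ and $t'=t-s$. The sector contains a disc with center $s$ and radius $cs$. Cauchy's estimates on this disc give (4). ∎

## Appendix B: Proof of Lemma 2

Put $s=\min\{\gamma/(3C_0),\Delta,1\}$, so that $|F(s)-F(0)|\le\gamma/3$. Let $t_1=\Delta+\eta/2$ and $a=s/(2C_0)$. By (4), the Taylor series of $F$ at the points of $[s,t_1]$ extend it analytically to the complex $a$-neighborhood of this segment, where $|F|\le2C_0$.

Define

$$
\Phi(z)=t_1+\tfrac a2\log(1-z),\qquad \rho=1-e^{-2(t_1-s)/a},
$$

so that $\Phi(0)=t_1$ and $\Phi(\rho)=s$. For $|z|\le(1+\rho)/2$, the real part of $\Phi(z)$ is within $(a/2)\log2$ of $[s,t_1]$, and its imaginary part is at most $\pi a/4$ in absolute value. Hence $\Phi(z)$ lies in the above neighborhood.

By Cauchy's estimates, the Taylor polynomial of degree $m$ of $F\circ\Phi$ at zero, evaluated at $\rho$, differs from $F(s)$ by at most

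$$
2C_0\sum_{j>m}\left(\frac{2\rho}{1+\rho}\right)^j .
$$

Choose $m$ so that this is at most $\gamma/3$. By the chain rule, the value of the polynomial is $\sum_{j\le m}\beta_jF^{(j)}(t_1)$, with coefficients $\beta_j$ that do not depend on $F$.

Let $q$ be a smooth probability density supported within distance $h<\eta/2$ of $t_1$, and set

$$
\kappa=\eta\sum_{j\le m}(-1)^j\beta_j\,q^{(j)} .
$$

Integration by parts gives $E[\kappa(\tau)F(\tau)]=\sum_{j\le m}\beta_j\int qF^{(j)}$. By (4), this differs from $\sum_{j\le m}\beta_jF^{(j)}(t_1)$ by at most

$$
h\sum_{j\le m}|\beta_j|\,C_0\,(j+1)!\,(C_0/s)^{j+1}.
$$

Choose $h$ so that this is at most $\gamma/3$. Adding the three errors proves the lemma. ∎

## Appendix C: Proof of Lemma 3

We first construct the sequence $\chi$ of Section 4.2. For $\sigma=0$, take $\chi=\delta_0$. For $\sigma>0$ and $0<\xi<2\pi$, Poisson summation gives

$$
\hat r(\xi)=\sum_jr(j)e^{ij\xi}=2\sin(\xi/2)\,[Q(\xi)+Q(2\pi-\xi)],
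$$

where

$$
Q(\xi)=\sum_{m\ge0}(-1)^m\frac{e^{-\sigma^2(\xi+2\pi m)^2/2}}{\xi+2\pi m}.
$$

This series alternates with strictly decreasing terms, so $Q>0$. Also $\hat r(0)=1$. The entire periodic function $\hat r$ thus has no real zeros, and $1/\hat r$ is analytic in a strip. Its Fourier coefficients $\chi(j)$ are real, decay exponentially and satisfy $\chi*r=\delta_0$.

Include the auxiliary draws in the history $\mathcal F_n$, and write

$$
m_n=E[Z_n\mid\mathcal F_{n-1}],\qquad v_n=E[Z_n^2\mid\mathcal F_{n-1}].
$$

Suppose that $\bar\nu$ satisfies A3. Applying (3) to each coordinate shows that

$$
\frac1N\sum_nm_n=E_{\bar\nu}[h(\tau)f(\mathbf x(0),\mathbf x(\tau))].
$$

The weights are bounded, and the rounded noise and the draws $J$ have moments of all orders. Hence A3 also gives $N^{-1}\sum_nv_n\le C$. In the rest of the proof we replace $Z_n$ by zero whenever $v_n=\infty$. This changes nothing on the event that A3 holds.

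For every real $z$,

$$
e^{\varphi(z)/\mathcal T}\le1+z/\mathcal T+z^2/\mathcal T^2 .
$$

Since $\varphi$ is odd, it follows that for either sign

$$
\exp\Big\{\sum_{j\le n}\Big[\pm\frac{\varphi(Z_j)-m_j}{\mathcal T}-\frac{v_j}{\mathcal T^2}\Big]\Big\}
$$

is a nonnegative supermartingale. By Markov's inequality, outside an event of probability at most $2e^{-\ell}$,

$$
\Big|\frac1N\sum_n[\varphi(Z_n)-m_n]\Big|\le\frac{\sum_nv_n}{N\mathcal T}+\frac{\mathcal T\ell}{N}.
$$

With $\mathcal T=\sqrt{N/\ell}$, the right-hand side is at most $(C+1)\sqrt{\ell/N}$ when $\bar\nu$ satisfies A3. ∎

## Appendix D: Proof of Lemma 4

Consider a variable test with six arbitrary nonnegative rates, and let $\mathbf Q$ be its generator. Suppose first that $e^{\Delta\mathbf Q}$ equals the target. The target has three distinct eigenvalues, $1,\varrho^3,\bar\varrho^3$, because $\varrho^3$ is purely imaginary. The matrix $\mathbf Q$ commutes with it, so $\mathbf Q$ is diagonal in the Fourier basis and is circulant.

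Write its forward and backward rates as $3a$ and $3b$. Equating (6) to $\varrho^3$ gives

$$
a+b=2\mu,\qquad a-b=\mu\left(2z-\tfrac12\right)
$$

for some integer $z$. Thus $a=\mu(\frac34+z)$ and $b=\mu(\frac54-z)$. Nonnegativity forces $z\in\{0,1\}$.

Now suppose that $e^{\Delta\mathbf Q}$ is only close to the target. Its determinant $e^{\Delta\operatorname{tr}\mathbf Q}$ is then bounded away from zero, so the six rates lie in a fixed compact set. We may assume that $\epsilon<\mu/2$. By compactness, for small enough $\epsilon'$ the six rates are within $\epsilon$ of one of the two patterns just found. All variable tests have the same form, so $\epsilon'$ does not depend on the formula.

The two patterns differ by $\mu$ in every rate. Hence two tests of the same variable that share an edge select the same pattern. Any two triangles of a variable are connected by a sequence of such tests, obtained by changing one vertex at a time, and every reaction of the variable lies on one of them. There is therefore a binary vector $\mathbf z$ with $\|\boldsymbol\vartheta-\boldsymbol\theta(\mathbf z)\|_\infty\le\epsilon$.

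Finally, consider a constraint with $n\le3$ variables. Under $\boldsymbol\theta(\mathbf z)$, its test has eigenvalue $\varrho^n\zeta^{\sum z_v}$. This must be within $C(\epsilon+\epsilon')$ of $\varrho^n\zeta$. After decreasing $\epsilon$ and $\epsilon'$ if necessary, we conclude that $\sum z_v\equiv1\pmod3$. Since $0\le\sum z_v\le3$, the sum equals one, and $\mathbf z$ is a solution. ∎
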